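\documentclass[reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Sharp Wasserstein stability for Christoffel-Darboux persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

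\begin{abstract}
The Christoffel-Darboux persistence module of Roos Hoefgeest and Slot describes a point cloud in $[-1,1]^n$ through the sublevel sets of $\log P_d$, where $P_d$ is its $d$-th Christoffel polynomial. It is known to be stable under perturbations whose Wasserstein size $w$ is small compared to $1/\kappa$, where $\kappa=\|P_d\|_\infty$. This threshold is typically exponentially small in $d$. In this paper we prove a stability theorem whose threshold is only polynomially small for typical samples. It says that if $w\le\kappa^{-\theta}$, then a birth or death time $t$ stays in the range $[\theta t-E,\,t+1]$, where typically $E=O(\log d)$. We show that the factor $\theta$ is optimal. The proof uses the Ohsawa-Takegoshi theorem to take approximate fractional powers of polynomials. We also find the optimal constant in the original theorem, which is $2d^2$ rather than $4\binom{n+d}{d}d^2$, and we remove $\kappa$ from the local Lipschitz constant for point clouds of a fixed size.
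\end{abstract}

\maketitle

\section{Introduction}

Persistent homology turns a function into a list of intervals, each recording the range of levels over which some component, loop or void is present in the sublevel sets. When the function is built from a point cloud, these intervals are useful only if they react mildly to errors in the data. For the distance function to the cloud, one outlier can change them completely. Chazal, Cohen-Steiner and M\'erigot~\cite{CCM} therefore introduced the \emph{distance to a measure}, which is stable in the quadratic Wasserstein distance, and Buchet et al.~\cite{BCOS} studied its persistent homology.

Roos Hoefgeest and Slot~\cite{RHS} proposed an alternative whose cost is linear in the number of data points. Following work of Lasserre, Pauwels and Putinar on support inference~\cite{LPP}, they filter the box $[-1,1]^n$ by $\log P_d^\mu$, where $P_d^\mu$ is the \emph{Christoffel polynomial} of the empirical measure $\mu$. Write $\Dgm(\mu)$ for the resulting persistence diagram, and $\kappa(\mu)$ for the maximum of $P^\mu_d$ on the box. Their main result \cite[Thm.~16 and Prop.~18]{RHS} bounds the bottleneck distance $d_B$ in terms of the Wasserstein distance $d_W$:
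\begin{equation}\label{EQ:old}
d_B\big(\Dgm(\mu),\Dgm(\nu)\big)\le\log\Big(1+4\tbinom{n+d}{d}d^2\cdot\max\{\kappa(\mu),\kappa(\nu)\}\cdot d_W(\mu,\nu)\Big).
\end{equation}
This estimate leaves two problems open:
\begin{enumerate}
\item Its constant grows like $d^{n+2}$, and no matching lower bound is given.
\item The number $\kappa(\mu)$ is exponential in $d$ as soon as some point of the box lies at a fixed distance from the data. The bound is then small only for exponentially small perturbations. In particular, it tolerates a single distant outlier only if there are exponentially many samples.
\end{enumerate}
Related perturbation questions have been studied from several sides. Beckermann et al.~\cite{BPSS} compare the Christoffel-Darboux kernels of measures that have close moment matrices, or that differ by finitely many point masses. Chan and Ang~\cite{CA} recently proved a Wasserstein bound for the moment matrix in a fixed basis, with a constant that does not involve $\kappa$. Their bound is absolute rather than relative, so the degeneracy of the data reappears when the matrix is inverted to form $P_d^\mu$. To our knowledge, \eqref{EQ:old} is the best stability theorem recorded for this module.

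In this paper, we address both problems. The key point is that beyond the threshold $1/\kappa$, the module remains stable in a \emph{multiplicative} sense.

\subsection{Contributions and outline}
Besides $\kappa$, we use two parameters which only involve values of polynomials and their gradients at the data points: the \emph{leverage} $L$ and the \emph{Markov constant} $M$ (Definition~\ref{DEF:param}). For samples from a reasonable full-dimensional distribution, both are polynomial in $d$. Write $w=d_W(\mu,\nu)$.

\subsection*{Stability beyond the exponential threshold.}
Suppose that $4LMw\le1$, and that $w\le\kappa^{-\theta}$ for some $\theta\in(0,1)$. We show that, on the whole box,
\begin{equation}\label{EQ:intro}
\theta\log P_d^\mu-E\ \le\ \log P_d^\nu\ \le\ \log P_d^\mu+4LMw,\qquad E=O_n\big(\log(2dM)\big).
\end{equation}
All parameters belong to $\mu$, and nothing else is assumed about $\nu$. For $w=\kappa^{-\theta}$, the bound~\eqref{EQ:old} allows every endpoint in the diagram to move by more than $(1-\theta)\log\kappa$. By~\eqref{EQ:intro}, an endpoint at level $t$ moves by at most $(1-\theta)t+E$. Thus $\kappa$ enters only through the ratio $\log(1/w)/\log\kappa$. This is the main result of the paper, see Section~\ref{SEC:main}.

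\subsection*{Lipschitz constants.}
We show in Section~\ref{SEC:additive} that the optimal constant in~\eqref{EQ:old} is exactly $2d^2$, for all $n\ge1$ and $d\ge2$. For point clouds of a fixed size, we show in Section~\ref{SEC:equal} that the local Lipschitz constant is at most $4LM$. For typical samples, this replaces an exponential in $d$ by a polynomial.

\subsection*{Examples and optimality.}
In Section~\ref{SEC:examples} we estimate $L$ and $M$ for random samples. We then show that $\theta$ is optimal in two ways: uniform noise can contract the entire diagram by essentially this factor, and noise on two lines can create a spurious loop whose birth time is essentially $\theta$ times its death time. The proofs are collected in Appendices~\ref{APP:technical} and~\ref{APP:examples}.

\section{Background}

\subsection*{Notations and conventions.}
We write $\B=[-1,1]^n$. All measures are Borel probability measures on $\B$, and $\lambda$ is the uniform one. A finite set $\cX\subseteq\B$ has empirical measure $\mu_\cX=\frac1{|\cX|}\sum_{\x\in\cX}\delta_\x$. For $d\ge1$, the spaces $\R[\x]_d$ and $\CC[\z]_d$ of polynomials of degree at most $d$ have dimension $s=s(n,d)=\binom{n+d}{d}$. For a function $p$, we put $\|p\|_\mu^2=\int|p|^2d\mu$ and $\|p\|_\infty=\max_\B|p|$. The Chebyshev polynomial of degree $d$ is $T_d$. Logarithms are natural; another base only rescales the diagrams.

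\subsection{Persistent homology}
Fix a coefficient field. For a continuous $f:\B\to\R$, we write $\Dgm(f)$ for the multiset of intervals $[t_0,t_1)$ describing the homology of the sublevel sets $\{f\le t\}$. All our functions are increasing reparametrizations of polynomials, so their diagrams are finite.

\subsubsection{Stability}
A \emph{matching} between two diagrams is a partial bijection that respects homological degree. It has cost at most $\varepsilon$ if corresponding endpoints of matched intervals differ by at most $\varepsilon$, and unmatched intervals have length at most $2\varepsilon$. The \emph{bottleneck distance} $d_B$ is the least cost of a matching.

\begin{theorem}[\cite{CEH}]\label{THM:CEH}
For continuous $f,g:\B\to\R$ with finite diagrams, $d_B(\Dgm(f),\Dgm(g))\le\|f-g\|_\infty$.
\end{theorem}

\subsubsection{Wasserstein distance}
The distance $d_W(\mu,\nu)$ is the minimum of $\int\|\x-\y\|_2\,d\gamma(\x,\y)$ over all couplings $\gamma$ of $\mu$ and $\nu$. Integrating against an optimal coupling gives, for any Lipschitz function $\varphi$ on $\B$,
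\begin{equation}\label{EQ:KR}
\Big|\int\varphi\,d\mu-\int\varphi\,d\nu\Big|\le\mathrm{Lip}(\varphi)\cdot d_W(\mu,\nu).
\end{equation}
If $\nu=(1-\tau)\mu+\tau\mu'$, then $d_W(\mu,\nu)\le2\sqrt n\,\tau$.

\subsection{The Christoffel-Darboux kernel}
We refer to~\cite{LPP} for the following facts. A measure $\mu$ is \emph{non-degenerate} if $\|\cdot\|_\mu$ is a norm on $\R[\x]_d$. In that case, let $b_1,\dots,b_s$ be an orthonormal basis. The Christoffel polynomial is the diagonal of the Christoffel-Darboux kernel $\sum_ib_i(\x)b_i(\y)$. We extend it to $\CC^n$ by
\begin{equation}\label{EQ:var}
P_d^\mu(\z):=\sum_{i=1}^s|b_i(\z)|^2=\max\big\{|p(\z)|^2: p\in\CC[\z]_d,\ \|p\|_\mu=1\big\}.
\end{equation}
For real $\z$, the maximum is attained by a real polynomial. We have $P_d^\mu\ge1$ and $\int P_d^\mu\,d\mu=s$, and $\log P_d^\mu$ is smooth and plurisubharmonic on $\CC^n$. By~\eqref{EQ:var}, for non-degenerate $\mu$ and $\nu$,
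\begin{equation}\label{EQ:mono}
\|p\|_\nu^2\le c\,\|p\|_\mu^2\ \text{ for all }p\in\R[\x]_d\quad\Longrightarrow\quad P_d^\mu\le c\,P_d^\nu.
\end{equation}
The module of~\cite{RHS} is the sublevel set persistent homology of $\log P_d^\mu$ on $\B$, so that $\Dgm(\mu)=\Dgm(\log P_d^\mu)$. Testing~\eqref{EQ:var} with $p(\y)=(1-\|\y-\x\|_2^2/4n)^{\lfloor d/2\rfloor}$ gives
\begin{equation}\label{EQ:growth}
\log P_d^\mu(\x)\ge\frac{d-1}{4n}\,\dist(\x,\supp(\mu))^2\qquad(\x\in\B),
\end{equation}
which is the exponential growth of $\kappa$ mentioned above.

\subsection{The Ohsawa-Takegoshi theorem}
We need one result from complex analysis. It is the extension theorem of~\cite{OT,Ohs}, with the optimal constant of Guan and Zhou, for extension from one point to $\CC^n$.

\begin{theorem}[{\cite[Thm.~2.2 and Cor.~3.13]{GZ}}, with codimension $n$ and $\varepsilon=1$]\label{THM:OT}
Let $\psi$ be a smooth plurisubharmonic function on $\CC^n$, and let $\x\in\CC^n$. There is an entire function $q$ with $q(\x)=1$ and
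\[
\int_{\CC^n}\frac{|q(\z)|^2e^{-\psi(\z)}}{(1+\|\z-\x\|_2^2)^{n+1}}\,dV(\z)\le\frac{\pi^n}{n!}\,e^{-\psi(\x)},
\]
where $dV$ is the Lebesgue measure.
\end{theorem}

\section{Stability of the Christoffel-Darboux module}

\begin{definition}\label{DEF:param}
The degeneracy, leverage and Markov constant of a non-degenerate measure $\mu$ are
\[
\kappa(\mu):=\max_{\B}P_d^\mu,\qquad L(\mu):=\max_{\supp(\mu)}P_d^\mu,\qquad M(\mu):=\max_{p\in\R[\x]_d,\ \|p\|_\mu=1}\Big(\int\|\nabla p\|_2^2\,d\mu\Big)^{1/2}.
\]
Without an argument, $\kappa$, $L$ and $M$ refer to $\mu$.
\end{definition}

Taking $p$ proportional to $x_1$ shows that $M\ge1$. For a sample of $N$ points, \eqref{EQ:var} gives $L\le N$. The number $M^2$ is the largest generalized eigenvalue of two $s\times s$ Gram matrices. Like $P_d^\mu$ itself, $L$ and $M$ can therefore be computed in time linear in $N$.

\subsection{The optimal additive bound}\label{SEC:additive}
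We first determine how far an estimate of the form~\eqref{EQ:old} can go.

\begin{theorem}\label{THM:additive}
Let $\mu,\nu$ be non-degenerate. Then for all $\x\in\R^n$,
\begin{equation}\label{EQ:add1}
|P_d^\mu(\x)-P_d^\nu(\x)|\le2d^2\cdot\kappa(\mu)\cdot d_W(\mu,\nu)\cdot P_d^\nu(\x),
\end{equation}
and consequently
\begin{equation}\label{EQ:add2}
d_B\big(\Dgm(\mu),\Dgm(\nu)\big)\le\log\big(1+2d^2\cdot\max\{\kappa(\mu),\kappa(\nu)\}\cdot d_W(\mu,\nu)\big).
\end{equation}
For every $n\ge1$ and $d\ge2$, both inequalities fail if $2d^2$ is replaced by a smaller number, even for empirical measures.
\end{theorem}

The upper bound is a short refinement of the proof in~\cite{RHS}. It also follows by running the argument of \cite[Thm.~2]{CA} in a $\mu$-orthonormal basis and applying Markov's inequality. The lower bound shows that further progress needs a statement of a different kind.

\subsection{Multiplicative stability and robustness}\label{SEC:main}
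Our main theorem trades the product $\kappa\cdot d_W$ for $\kappa^\theta\cdot d_W$, where the exponent $\theta$ may be chosen freely. Write $c_n:=8(10n)^{n+1}$.

\begin{theorem}\label{THM:main}
Let $\mu$ be non-degenerate, and let $\nu$ be any measure for which $w:=d_W(\mu,\nu)$ satisfies $2LMw<1$. Then $\nu$ is non-degenerate, and for all $\theta\in[0,1]$ and $\x\in\B$,
\[
\frac{P_d^\mu(\x)^\theta}{c_nM^{2n}\,(s+2M\kappa^\theta w)}\ \le\ P_d^\nu(\x)\ \le\ \frac{P_d^\mu(\x)}{1-2LMw}.
\]
The left inequality holds for every non-degenerate $\nu$, with no restriction on $w$.
\end{theorem}

The idea behind the left inequality is as follows. The extremal polynomial in~\eqref{EQ:var} can be as large as $\sqrt\kappa$ on the box, so outliers of mass $1/\kappa$ already affect its norm. Its $\theta$-th power would tolerate outliers of mass $\kappa^{-\theta}$, but is not a polynomial. Theorem~\ref{THM:OT} supplies a polynomial substitute, at a cost that depends only on $n$ and $M$ (Lemma~\ref{LEM:root}).

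In terms of diagrams, we obtain:

\begin{corollary}\label{COR:matching}
Let $\mu$ be non-degenerate and $0<\theta<1$. Suppose that $w=d_W(\mu,\nu)$ satisfies
\[
w\le\kappa^{-\theta}\qquad\text{and}\qquad\eta:=4LMw\le1.
\]
Put $E:=\log\big(c_nM^{2n}(s+2M)\big)$. Then~\eqref{EQ:intro} holds on $\B$, and there is a matching between $\Dgm(\mu)$ and $\Dgm(\nu)$ such that:
\begin{enumerate}
\item[(a)] if $t$ is an endpoint of a matched interval of $\Dgm(\mu)$, then the corresponding endpoint $t'$ of its partner satisfies $\theta t-E\le t'\le t+\eta$;
\item[(b)] every unmatched interval $[t_0,t_1)$ of either diagram satisfies $\theta t_1\le t_0+E+\eta$.
\end{enumerate}
\end{corollary}

\subsection{Point clouds of a fixed size}\label{SEC:equal}
If the points are moved but their number is kept, then $\kappa$ disappears from the local Lipschitz constant altogether. The following should be compared with \cite[Prop.~19]{RHS}, where that constant is $8sd^2\kappa$.

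\begin{proposition}\label{PROP:equal}
Let $\cX,\cY\subseteq\B$ have $N$ points each, with $\mu=\mu_\cX$ non-degenerate. If $w=d_W(\mu_\cX,\mu_\cY)$ is at most $1/(4NM)$, then $\mu_\cY$ is non-degenerate and
\[
d_B\big(\Dgm(\mu_\cX),\Dgm(\mu_\cY)\big)\le\|\log P_d^{\mu_\cX}-\log P_d^{\mu_\cY}\|_\infty\le4LMw.
\]
\end{proposition}

\section{Examples}\label{SEC:examples}
In this section and in Appendix~\ref{APP:examples}, the degree $d\ge2$ grows, and implied constants may depend on all data that are held fixed. We write $\lambda_Q$ for the uniform probability measure on a set $Q$.

\begin{definition}
A measure $\sigma$ is \emph{thick} if there are $r,m\in(0,1]$ such that each point of $\supp(\sigma)$ lies in a parallelepiped $Q=\ba+A\B$ with $\|A^{-1}\|_{\rm op}\le1/r$ and $\sigma\ge m\lambda_Q$.
\end{definition}

For instance, $\sigma$ is thick if its support is a finite union of convex bodies, or a union of balls of a fixed radius, and it has a density bounded away from zero there.

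\subsection*{Random samples.}
For thick measures and their samples, $L$ and $M$ grow polynomially in $d$.

\begin{proposition}\label{PROP:thick}
A thick measure $\sigma$ is non-degenerate in every degree, and for all $\x\in\R^n$,
\[
L(\sigma)\le\frac{(d+1)^{2n}}m,\qquad M(\sigma)\le\frac{d^2\sqrt{L(\sigma)}}r,\qquad P_d^\sigma(\x)\le L(\sigma)\Big(\frac{4\sqrt n\max\{1,\|\x\|_\infty\}}r\Big)^{2d}.
\]
If $\cX$ consists of $N$ independent samples from $\sigma$, then with probability at least $1-4sL(\sigma)/N$, the measure $\mu_\cX$ is non-degenerate, $P_d^{\mu_\cX}\le2P_d^\sigma$, and $M(\mu_\cX)\le\sqrt3\,M(\sigma)$.
\end{proposition}

\begin{example}
Let $\mu=\mu_\cX$, where $\cX$ consists of $N\gg d^{3n}$ samples from a thick measure with support $S\ne\B$. By Proposition~\ref{PROP:thick} and~\eqref{EQ:growth}, with high probability,
\[
LM=O(d^{3n+2}),\qquad E=O(\log d),\qquad\log\kappa=\Theta(d).
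\]
Consider a homology class of $S$ that remains non-zero in some fixed neighborhood of $S$. By the same estimates, it gives an interval of $\Dgm(\mu)$ that is born at time $O(\log d)$ and lives until time $\Omega(d)$. Fix $k>3n+2$, and let $\nu$ be \emph{any} measure with $d_W(\mu,\nu)\le d^{-k}$. For large $d$, Corollary~\ref{COR:matching} applies with $\theta=k\log d/\log\kappa$. If $k$ is a large enough constant, the interval is matched. Its partner is born at time $O(\log d)$ and lives until time $\Omega(k\log d)$, with implied constants independent of $k$. For comparison, when $d_W(\mu,\nu)=d^{-k}$ the right-hand side of~\eqref{EQ:old} is at least $(1-o(1))\log\kappa$, which allows every finite interval to disappear.
\end{example}

\subsection*{Contraction by uniform noise.}
Write $\sigma_\rho$ for the image of $\sigma$ under $\x\mapsto\rho\x$. The next result shows that the left inequality of~\eqref{EQ:intro} is nearly an equality at \emph{all points at once}, for any thick shape that is small relative to the box.

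\begin{theorem}\label{THM:uniform}
Let $\sigma$ be thick and $0<\theta<\theta'<1$. Fix a sufficiently small $\rho>0$, and put
\[
\mu=\sigma_\rho,\qquad\tau=\kappa^{-\theta}/(2\sqrt n),\qquad\nu=(1-\tau)\mu+\tau\lambda.
\]
Then $d_W(\mu,\nu)\le\kappa^{-\theta}$, and uniformly on $\B$,
\[
\theta\log P_d^\mu-O(\log d)\ \le\ \log P_d^\nu\ \le\ \theta'\log P_d^\mu+O(\log d).
\]
\end{theorem}

Lemma~\ref{LEM:matching} below, applied to $\theta'\log P_d^\mu$ and $\log P_d^\nu$ with ratio $\theta/\theta'$, now gives a matching that moves each endpoint $t$ into $[\theta t-O(\log d),\,\theta't+O(\log d)]$. As $\theta'$ may be arbitrarily close to $\theta$, the contraction allowed by Corollary~\ref{COR:matching}(a) really occurs.

\subsection*{A spurious loop.}
The factor $\theta$ in Corollary~\ref{COR:matching}(b) cannot be improved either.

\begin{theorem}\label{THM:loop}
Let $n=2$ and $0<\theta<\theta'<1$. Fix a sufficiently small $\rho>0$, and let $\mu$ be uniform on $[-\rho,\rho]^2$. Every finite interval of $\Dgm(\mu)$ dies by time $4\log(d+1)$. Nevertheless, for all large $d$ there is a measure $\nu$ with $d_W(\mu,\nu)\le\kappa^{-\theta}$ whose diagram contains an interval $[t_0,t_1)$ in $H_1$ with $t_1\ge d$ and $t_0\le\theta't_1$.
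\end{theorem}

This interval dies too late to have a partner as in (a), so it must be unmatched. For each $d$, the measures in both theorems can be approximated by point clouds, as explained in the proof of Theorem~\ref{THM:additive}.

\section{Discussion}
We have shown that the Christoffel-Darboux module is additively stable with optimal constant $2d^2$, and that past the threshold $1/\kappa$ it is multiplicatively stable with optimal factor $\log(1/w)/\log\kappa$.

\subsection*{Regularization.}
It is suggested in~\cite{RHS} to avoid degeneracy by adding a small multiple of the uniform measure. Put $\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon\lambda$. By~\eqref{EQ:legendre} we have $\kappa(\mu^\varepsilon)\le(d+1)^{2n}/\varepsilon$, so for all $\mu,\nu$, degenerate or not,
\[
d_B\big(\Dgm(\mu^\varepsilon),\Dgm(\nu^\varepsilon)\big)\le\log\big(1+2d^2(d+1)^{2n}\,d_W(\mu,\nu)/\varepsilon\big).
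\]
The harder question is how much of $\Dgm(\mu)$ survives the regularization. If $\mu$ is non-degenerate and $2\sqrt n\,\varepsilon\le\kappa^{-\theta}$, then Theorem~\ref{THM:main} and~\eqref{EQ:mono} give
\[
\theta\log P_d^\mu-E\le\log P_d^{\mu^\varepsilon}\le\log P_d^\mu-\log(1-\varepsilon),
\]
and Theorem~\ref{THM:uniform} shows that the factor $\theta$ is best possible.

\subsection*{Computing the persistent homology.}
The error of the triangulation scheme in \cite[Prop.~22]{RHS} is bounded in terms of the Lipschitz constant of $\log P_d^\mu$, for which no explicit estimate is given there. By Lemma~\ref{LEM:shift}, it is at most the computable number $2M$.

\subsection*{The remaining dependence on the data.}
Without regularization, some dependence on $\mu$ is unavoidable: in the proof of Theorem~\ref{THM:additive}, $d_W$ tends to zero while $d_B$ does not. Accordingly, $M$ is large for data lying very close to a hypersurface of low degree. We do not claim that the additive term $E$ is optimal. Corollary~\ref{COR:matching} is mainly informative when $d$ is large compared to $n$, and a smaller $E$ would be useful at the low degrees used in practice.

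\appendix
\section{Proofs of technical statements}\label{APP:technical}

\begin{lemma}[Markov's inequality on the cube~\cite{Sar}]\label{LEM:Markov}
A real polynomial $p$ of degree at most $k$ satisfies $|p(\x)-p(\y)|\le k^2\|p\|_\infty\|\x-\y\|_2$ for all $\x,\y\in\B$.
\end{lemma}

The next lemma passes from a Markov inequality to bounds at complex points by Taylor's formula. For the supremum norm this is a classical device, see~\cite{Ple}.

\begin{lemma}[Translations]\label{LEM:shift}
Let $\mu$ be non-degenerate. For all $p\in\CC[\z]_d$ and $\z,\hh\in\CC^n$,
\[
\|p(\cdot+\hh)-p\|_\mu\le\big(e^{M\|\hh\|_2}-1\big)\|p\|_\mu\qquad\text{and}\qquad P_d^\mu(\z+\hh)\le e^{2M\|\hh\|_2}P_d^\mu(\z).
\]
\end{lemma}

\begin{proof}
Splitting into real and imaginary parts, we see that $\int\|\nabla p\|_2^2\,d\mu\le M^2\|p\|_\mu^2$ also holds for complex $p$. So $D=\sum_jh_j\partial_j$ has norm at most $M\|\hh\|_2$ as an operator on $(\CC[\z]_d,\|\cdot\|_\mu)$. Taylor's formula $p(\cdot+\hh)-p=\sum_{k\ge1}D^kp/k!$ gives the first claim. If $\|p\|_\mu=1$, then~\eqref{EQ:var} gives
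\[
|p(\z+\hh)|^2\le P_d^\mu(\z)\,\|p(\cdot+\hh)\|_\mu^2\le e^{2M\|\hh\|_2}P_d^\mu(\z).
\]
Maximizing over $p$ gives the second claim.
\end{proof}

We now construct the fractional powers. The combination of the Ohsawa-Takegoshi theorem with the mean value inequality is the one used by Demailly~\cite{Dem} to approximate plurisubharmonic functions. Here we apply it to the weight $\theta\log P_d^\mu$.

\begin{lemma}[Fractional powers]\label{LEM:root}
Let $\mu$ be non-degenerate, $\theta\in[0,1]$ and $\x\in\B$. There is a real polynomial $q$ of degree at most $\lceil\theta d\rceil$ with $q(\x)=1$ and
\[
q(\y)^2\le c_nM^{2n}\Big(\frac{P_d^\mu(\y)}{P_d^\mu(\x)}\Big)^{\theta}\qquad(\y\in\B).
\]
\end{lemma}

\begin{proof}
Write $P=P_d^\mu$, and let $q$ be given by Theorem~\ref{THM:OT} for $\psi=\theta\log P$.

We first bound the degree. Since $P(\z)\le C(1+\|\z\|_2^2)^d$ for some $C$, we have
\[
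\int_{\CC^n}|q(\z)|^2(1+\|\z\|_2^2)^{-\theta d-n-1}\,dV(\z)<\infty.
\]
The homogeneous parts of the Taylor series of $q$ are orthogonal on each sphere about the origin. A non-zero part of degree $j$ therefore contributes a positive multiple of $\int_0^\infty u^{2j+2n-1}(1+u^2)^{-\theta d-n-1}du$ to this integral. That is finite only if $j<\theta d+1$. So $q$ is a polynomial of degree at most $\lceil\theta d\rceil$.

Now let $\y\in\B$, and let $U\subseteq\CC^n$ be the ball of radius $1/M\le1$ about $\y$. Its volume is $\pi^nM^{-2n}/n!$. For $\z\in U$, Lemma~\ref{LEM:shift} gives $e^{\psi(\z)}\le e^2P(\y)^\theta$, and we have $1+\|\z-\x\|_2^2\le1+(2\sqrt n+1)^2\le10n$. By the mean value inequality for $|q|^2$,
\begin{align*}
|q(\y)|^2\le\frac{n!\,M^{2n}}{\pi^n}\int_U|q|^2\,dV
&\le\frac{n!\,M^{2n}}{\pi^n}\cdot e^2(10n)^{n+1}P(\y)^\theta\int_U\frac{|q(\z)|^2e^{-\psi(\z)}}{(1+\|\z-\x\|_2^2)^{n+1}}\,dV(\z)\\
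&\le c_nM^{2n}P(\y)^\theta P(\x)^{-\theta}.
\end{align*}
Finally, replace the coefficients of $q$ by their real parts. This preserves $q(\x)=1$ and does not increase $|q|$ on $\R^n$.
\end{proof}

\begin{lemma}[Moving one point]\label{LEM:onepoint}
Let $\mu$ be non-degenerate, and let $p\in\R[\x]_d$ with $\|p\|_\mu=1$. Let $\x\in\supp(\mu)$, $\y\in\B$ and $u=M\|\x-\y\|_2$. Then
\[
-2Lu\le p(\y)^2-p(\x)^2\le L(e^{2u}-1).
\]
\end{lemma}

\begin{proof}
Apply~\eqref{EQ:var} at $\x$ to $p$ and to $p(\cdot+\y-\x)-p$. Using Lemma~\ref{LEM:shift}, we get
\[
a:=|p(\x)|\le\sqrt L\qquad\text{and}\qquad|p(\y)-p(\x)|\le b:=\sqrt L\,(e^u-1).
\]
Hence $p(\y)^2-p(\x)^2\le2ab+b^2\le L(e^{2u}-1)$. Next, write $v_+=\max\{v,0\}$. We have $|p(\y)|\ge(a-b)_+$, and $a^2-(a-b)_+^2$ is non-decreasing in $a\ge0$. So
\[
p(\x)^2-p(\y)^2\le L\big(1-(2-e^u)_+^2\big).
\]
The function $1-(2-e^u)_+^2$ vanishes at $u=0$ and has derivative $2e^u(2-e^u)_+\le2$. It is therefore at most $2u$.
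\end{proof}

Our last lemma turns pointwise bounds into a matching by the familiar passage to a logarithmic scale. A general theory of such non-uniform matchings is given in~\cite{HKLM}.

\begin{lemma}\label{LEM:matching}
Let $f,g:\B\to[0,\infty)$ be continuous with finite diagrams. Suppose that $\theta f-E\le g\le f+\eta$, where $0<\theta<1$, $E>0$ and $\eta\ge0$. Then some matching between $\Dgm(f)$ and $\Dgm(g)$ has properties (a) and (b) of Corollary~\ref{COR:matching}.
\end{lemma}

\begin{proof}
Put $c=(E+\theta\eta)/(1-\theta)$ and $\varepsilon=\frac12\log(1/\theta)$. Define the increasing functions
\[
F(t)=\log(t+\eta+c),\qquad G(t)=\log(t+c)+\varepsilon\qquad(t\ge0).
\]
Since $\theta(t+\eta+c)-c=\theta t-E$, we have
\[
|F(t)-G(t')|\le\varepsilon\iff\theta(t+\eta+c)\le t'+c\le t+\eta+c\iff\theta t-E\le t'\le t+\eta.
\]
In particular, $\|F\circ f-G\circ g\|_\infty\le\varepsilon$. The diagrams of $F\circ f$ and $G\circ g$ are the images of $\Dgm(f)$ and $\Dgm(g)$ under $F$ and $G$. By Theorem~\ref{THM:CEH}, they admit a matching of cost at most $\varepsilon$, and the equivalence above gives (a).

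An unmatched interval of $\Dgm(f)$ has $F(t_1)-F(t_0)\le2\varepsilon$, which rearranges to $\theta t_1\le t_0+E+\eta$. An unmatched interval of $\Dgm(g)$ has $G(t_1)-G(t_0)\le2\varepsilon$, which rearranges to $\theta t_1\le t_0+E+\theta\eta$. This gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:additive}]
Let $p\in\R[\x]_d$ with $\|p\|_\mu=1$. Then $0\le p^2\le\kappa$ on $\B$, so $\|p^2-\kappa/2\|_\infty\le\kappa/2$. By Lemma~\ref{LEM:Markov}, $p^2$ has Lipschitz constant at most $(2d)^2\kappa/2$ on $\B$. So by~\eqref{EQ:KR},
\begin{equation}\label{EQ:forms}
\big|\|p\|_\nu^2-1\big|\le2d^2\kappa\,d_W(\mu,\nu).
\end{equation}
Together with~\eqref{EQ:mono}, this gives~\eqref{EQ:add1}. Using~\eqref{EQ:add1} also with $\mu$ and $\nu$ exchanged, we get~\eqref{EQ:add2} from Theorem~\ref{THM:CEH}.

For optimality, suppose that~\eqref{EQ:add2} holds for all non-degenerate empirical measures with a constant $C$ in place of $2d^2$. Empirical measures are dense for $d_W$. By~\eqref{EQ:forms}, non-degeneracy is an open condition, and $\log P_d^\mu$ depends continuously on $\mu$ in the norm $\|\cdot\|_\infty$. So the inequality with constant $C$ holds for all non-degenerate measures.

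Let $T(\x)=T_d(x_1)$, and let $Z\subseteq\B$ be its zero set, a union of $d\ge2$ parallel slices. Let $\sigma$ be a measure with support $Z$. The only elements of $\R[\x]_d$ vanishing on $Z$ are the scalar multiples of $T$. For $\ba\in\B\setminus Z$ and $0<\tau<1/2$, consider the measure $(1-\tau)\sigma+\tau\delta_\ba$. It is non-degenerate, and the decomposition $\R[\x]_d=\R T\oplus\{p:p(\ba)=0\}$ is orthogonal for it. Its Christoffel polynomial is therefore
\[
\frac{T(\x)^2}{\tau\,T(\ba)^2}+\frac{Q_\ba(\x)}{1-\tau},
\]
where $Q_\ba$ is the sum of the squares of a $\sigma$-orthonormal basis of $\{p:p(\ba)=0\}$. Note that $Q_\ba$ does not depend on $\tau$.

Fix a small $h>0$, so that $c:=T_d(1-h)^{-2}>1$. Let $\mu$ and $\nu$ be the measures obtained from $\ba=(1,0,\dots,0)$ and $\ba=(1-h,0,\dots,0)$, respectively. As $\tau\to0$,
\[
\kappa(\mu)=1/\tau+O(1),\qquad\kappa(\nu)=c/\tau+O(1),\qquad d_W(\mu,\nu)\le\tau h.
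\]
Choose two points on consecutive slices of $Z$. At both points, $\log P_d^\nu=O(1)$. Every path between them meets a point where $T^2=1$, and there $P_d^\nu\ge c/\tau$. Since $\B$ is connected, $\Dgm(\nu)$ has a finite interval in $H_0$ with birth time $O(1)$ and death time at least $\log(c/\tau)$. The cost of leaving it unmatched tends to infinity, and all finite intervals of $\Dgm(\mu)$ die by time $\log\kappa(\mu)$. Hence
\[
\liminf_{\tau\to0}d_B\big(\Dgm(\mu),\Dgm(\nu)\big)\ge\log c.
\]
It follows that $c\le1+Cch$, that is, $C\ge(1-T_d(1-h)^2)/h$. Letting $h\to0$ gives $C\ge2T_d'(1)=2d^2$. As~\eqref{EQ:add1} implies~\eqref{EQ:add2} with the same constant, it is optimal too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Integrating the left inequality of Lemma~\ref{LEM:onepoint} against an optimal coupling gives
\[
\|p\|_\nu^2\ge(1-2LMw)\,\|p\|_\mu^2\qquad(p\in\R[\x]_d).
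\]
If $2LMw<1$, then $\nu$ is thus non-degenerate, and the upper bound follows from~\eqref{EQ:mono}.

For the lower bound, let $\nu$ be any non-degenerate measure. By Lemma~\ref{LEM:shift}, $\log P_d^\mu$ is $2M$-Lipschitz. So $(P_d^\mu)^\theta$ has Lipschitz constant at most $2M\kappa^\theta$ on $\B$. As $(P_d^\mu)^\theta\le P_d^\mu$, inequality~\eqref{EQ:KR} gives
\[
\int(P_d^\mu)^\theta\,d\nu\le s+2M\kappa^\theta w.
\]
Let $q$ be the polynomial of Lemma~\ref{LEM:root}. It has degree at most $d$ and $q(\x)=1$, so by~\eqref{EQ:var},
\[
\frac1{P_d^\nu(\x)}\le\|q\|_\nu^2\le\frac{c_nM^{2n}}{P_d^\mu(\x)^\theta}\int(P_d^\mu)^\theta\,d\nu\le\frac{c_nM^{2n}(s+2M\kappa^\theta w)}{P_d^\mu(\x)^\theta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{COR:matching}]
Take logarithms in Theorem~\ref{THM:main}. Since $\kappa^\theta w\le1$, and $-\log(1-\eta/2)\le\eta$ for $0\le\eta\le1$, we obtain~\eqref{EQ:intro}. Now apply Lemma~\ref{LEM:matching}.
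\end{proof}

\begin{proof}[Proof of Proposition~\ref{PROP:equal}]
Write $\nu=\mu_\cY$. As $L\le N$, we have $4LMw\le1$. By Theorem~\ref{THM:main}, $\nu$ is non-degenerate and $\log P_d^\nu\le\log P_d^\mu+4LMw$.

By Birkhoff's theorem, some optimal coupling is a bijection $\x_i\mapsto\y_i$. Then $u_i:=M\|\x_i-\y_i\|_2\le MNw\le1/4$, so $e^{2u_i}-1\le4u_i$. Averaging the right inequality of Lemma~\ref{LEM:onepoint} over $i$ gives $\|p\|_\nu^2\le(1+4LMw)\|p\|_\mu^2$. By~\eqref{EQ:mono}, $\log P_d^\mu\le\log P_d^\nu+4LMw$. Theorem~\ref{THM:CEH} completes the proof.
\end{proof}

\section{Details on the examples}\label{APP:examples}
We use three classical estimates, see~\cite{DL}. The Legendre polynomials $\ell_k$, orthonormal for the uniform probability measure on $[-1,1]$, satisfy $\ell_k^2\le2k+1$ on that interval. Taking tensor products gives
\begin{equation}\label{EQ:legendre}
P_d^\lambda\le(d+1)^{2n}\quad\text{on }\B.
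\end{equation}
Next, a univariate polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_d(u)\le(2u)^d$ on $[-u,u]$ for $u\ge1$ (Chebyshev). It is also bounded by $(1+\sqrt2)^d$ on the complex unit disk (Bernstein), so its coefficients are at most $3^d$ in absolute value. Let $p\in\R[\x]_d$ have homogeneous parts $p_j$. Restricting $p$ to lines through the origin, we get for all $\x\in\R^n$,
\begin{equation}\label{EQ:cheb}
|p(\x)|\le\big(2\max\{1,\|\x\|_\infty\}\big)^d\|p\|_\infty,\qquad|p_j(\x)|\le3^d\,\|p\|_\infty\|\x\|_\infty^j.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{PROP:thick}]
The support of $\sigma$ has interior points, so $\sigma$ is non-degenerate. Let $p\in\R[\x]_d$ with $\|p\|_\sigma=1$, let $Q=\ba+A\B$ be one of the parallelepipeds, and put $\tilde p(\bu)=p(\ba+A\bu)$. Then $\|\tilde p\|_\lambda^2\le1/m$, and~\eqref{EQ:legendre} gives the bound on $L(\sigma)$. As $Q\subseteq\supp(\sigma)$, we have $\|\tilde p\|_\infty^2\le L(\sigma)$. Lemma~\ref{LEM:Markov} then gives $\|\nabla p\|_2\le d^2\sqrt{L(\sigma)}/r$ on $Q$, and hence the bound on $M(\sigma)$. The bound on $P_d^\sigma(\x)$ follows from~\eqref{EQ:cheb} for $\tilde p$, since $\|A^{-1}(\x-\ba)\|_\infty\le2\sqrt n\max\{1,\|\x\|_\infty\}/r$.

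The last claim is a standard Gram matrix estimate; sharper versions are in~\cite{CDL}. Let $\mathbf b=(b_1,\dots,b_s)^\top$ be a $\sigma$-orthonormal basis, and let $G=\frac1N\sum_{\x\in\cX}\mathbf b(\x)\mathbf b(\x)^\top$. The summands are independent with mean $\mathrm{Id}$, so in the Frobenius norm,
\[
\mathbb E\|G-\mathrm{Id}\|_F^2\le\frac1N\int(P_d^\sigma)^2\,d\sigma\le\frac{sL(\sigma)}N.
\]
With the stated probability we therefore have $\|G-\mathrm{Id}\|_{\rm op}\le1/2$. In that case $\frac12\|p\|_\sigma^2\le\|p\|_{\mu_\cX}^2\le\frac32\|p\|_\sigma^2$ for all $p\in\R[\x]_d$. Applying this to $p$ and to its partial derivatives proves the claim.
\end{proof}

For the optimality results, we need to compare Christoffel polynomials of different degrees. The next lemma is close in spirit to known rates of convergence of Bergman kernels to extremal functions, see e.g.~\cite{Shao}.

\begin{lemma}\label{LEM:degrees}
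If $\mu$ is thick, then $P_k^\mu\le d^{O(1)}(P_d^\mu)^{k/d}$ on $\B$, uniformly for $0\le k\le d$.
\end{lemma}

\begin{proof}
As $P_0^\mu=1$, we may assume $k\ge1$. Fix $\x\in\B$, and let $D=kd\le d^2$. By Proposition~\ref{PROP:thick}, the Markov constant of $\mu$ in degree $D$ is $d^{O(1)}$. Lemma~\ref{LEM:root}, in degree $D$ and with exponent $1/k$, gives a polynomial $q$ of degree at most $d$ with $q(\x)=1$ and
\[
\|q\|_\mu^2\le d^{O(1)}\,s(n,D)\,P_D^\mu(\x)^{-1/k}.
\]
So $P_D^\mu(\x)^{1/k}\le d^{O(1)}P_d^\mu(\x)$. Now let $p\in\R[\x]_k$ with $\|p\|_\mu=1$. On $\supp(\mu)$ we have $p^2\le L$, where $L=d^{O(1)}$ is the leverage in degree $d$. Thus $\|p^d\|_\mu^2\le L^d$, and~\eqref{EQ:var} gives $p(\x)^{2d}\le L^dP_D^\mu(\x)$. It follows that
\[
p(\x)^2\le L\big(P_D^\mu(\x)^{1/k}\big)^{k/d}\le d^{O(1)}P_d^\mu(\x)^{k/d}.\qedhere
\]
\end{proof}

\begin{lemma}\label{LEM:twoscale}
Let $\sigma$ be thick, $0<\theta<\theta'<1$ and $K\ge1$. Fix $\rho>0$ with $6K\rho^{\theta'-\theta}\le1$, and let $\mu=\sigma_\rho$. If $p\in\R[\x]_d$ satisfies $\|p\|_\mu\le1$ and $\|p\|_\infty\le(K\rho^{-\theta})^d$, then $p^2\le d^{O(1)}(P_d^\mu)^{\theta'}$ on $\B$, uniformly in $p$.
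\end{lemma}

\begin{proof}
Let $k=\lfloor\theta'd\rfloor$, and let $R=\sum_{j>k}p_j$ be the sum of the homogeneous parts of degree above $k$. There are at most $d\le2^d$ of them. For $\x\in\B$, \eqref{EQ:cheb} gives
\[
|R(\x)|\le(6K\rho^{-\theta})^d\,\|\x\|_\infty^{\theta'd}\le(\|\x\|_\infty/\rho)^{\theta'd}.
\]
Recall that $\supp(\mu)\subseteq\rho\B$. Testing~\eqref{EQ:var} with the monomials $(x_i/\rho)^d$ gives $P_d^\mu(\x)\ge(\|\x\|_\infty/\rho)^{2d}$, and so $R^2\le(P_d^\mu)^{\theta'}$ on $\B$. Also $|R|\le1$ on $\supp(\mu)$, so that $\|p-R\|_\mu\le2$. Since $p-R$ has degree at most $k$ and $\mu$ is thick, Lemma~\ref{LEM:degrees} gives
\[
(p-R)^2\le4P_k^\mu\le d^{O(1)}(P_d^\mu)^{\theta'}\quad\text{on }\B.
\]
The claim follows from $p^2\le2(p-R)^2+2R^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:uniform}]
We have $d_W(\mu,\nu)\le2\sqrt n\,\tau=\kappa^{-\theta}$. The lower bound follows from Theorem~\ref{THM:main} and Proposition~\ref{PROP:thick}.

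Since $P_d^\mu(\x)=P_d^\sigma(\x/\rho)$, Proposition~\ref{PROP:thick} gives $\kappa\le(K_0/\rho)^{2d}$, with $K_0$ independent of $\rho$ and $d$. So there is $K\ge1$, also independent of $\rho$ and $d$, such that
\begin{equation}\label{EQ:K}
(d+1)^{2n}/\tau\le(K\rho^{-\theta})^{2d}.
\end{equation}
Take $\rho$ so small that $6K\rho^{\theta'-\theta}\le1$. Let $p\in\R[\x]_d$ with $\|p\|_\nu=1$. As $\tau\le1/2$, we have $\|p\|_\mu^2\le2$. By~\eqref{EQ:legendre}, we have $\|p\|_\infty^2\le(d+1)^{2n}/\tau$. So Lemma~\ref{LEM:twoscale} applies to $p/\sqrt2$. Maximizing over $p$ gives $P_d^\nu\le d^{O(1)}(P_d^\mu)^{\theta'}$ on $\B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:loop}]
Let $S=[-\rho,\rho]^2$. We have $P_d^\mu(\x)=\sum_{i+j\le d}\ell_i(x_1/\rho)^2\ell_j(x_2/\rho)^2$, which is at most $(d+1)^4$ on $S$. The zeros of the $\ell_k$ lie in $(-1,1)$, so $P_d^\mu$ is non-decreasing in $|x_i|$ for $|x_i|\ge\rho$. Every sublevel set of $\log P_d^\mu$ at a level $t\ge4\log(d+1)$ thus deformation retracts onto $S$, by moving straight to the nearest point. This proves the first claim.

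Write $\omega=\operatorname{arccosh}$, so that $\log T_d(u)=d\,\omega(u)+O(1)$ for $u\ge1$. Choose $\theta_1\in(\theta,\theta')$, and then $a\in(3/2,2)$ with $\theta_1\omega(2)<\theta'\omega(a)$. Consider the two segments
\[
\phi_\pm(u)=\big(u,\ \pm(2\rho-u)/4\big)\in\B\qquad(-1\le u\le1),
\]
and note that $\phi_\pm(u)\in S$ for $|u|\le\rho$. Let $\lambda_\pm$ be the image under $\phi_\pm$ of the uniform measure on $[-1,1]$. Put
\[
\tau=\kappa^{-\theta}/(2\sqrt2),\qquad\nu=(1-\tau)\mu+\tau(\lambda_++\lambda_-)/2,
\]
so that $d_W(\mu,\nu)\le\kappa^{-\theta}$. Let $K$ be as in~\eqref{EQ:K}, and take $\rho$ so small that $6K\rho^{\theta_1-\theta}\le1$. Let $\Delta$ be the triangle with vertices $(\rho,\pm\rho/4)$ and $(2\rho,0)$. One of its sides lies in $S$, and the other two lie on the segments.

We first bound $P_d^\nu$ on $\partial\Delta$. Let $p\in\R[\x]_d$ with $\|p\|_\nu=1$. By~\eqref{EQ:legendre}, we have $p^2\le2(d+1)^4$ on $S$, and $(p\circ\phi_\pm)^2\le2(d+1)^2/\tau$ on $[-1,1]$. So Lemma~\ref{LEM:twoscale} applies to $(p\circ\phi_\pm)/(\sqrt2(d+1)^2)$, in dimension one, for the uniform measure on $[-\rho,\rho]$, and with $\theta_1$ in place of $\theta'$. The Christoffel polynomial of that measure is at most $(d+1)^2T_d(2)^2$ on $[-2\rho,2\rho]$. Maximizing over $p$, we obtain
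\begin{equation}\label{EQ:birth}
\log P_d^\nu\le2d\,\theta_1\omega(2)+O(\log d)\quad\text{on }\partial\Delta.
\end{equation}
Next, consider the interior point $\y=(a\rho,0)$ of $\Delta$. The polynomial
\[
T_{d-2}(x_1/\rho)\cdot\big((2\rho-x_1)^2-16x_2^2\big)/\rho^2
\]
vanishes on both segments and is at most $15$ in absolute value on $S$. Its value at $\y$ is $T_{d-2}(a)(2-a)^2$. By~\eqref{EQ:var},
\begin{equation}\label{EQ:death}
\log P_d^\nu(\y)\ge2d\,\omega(a)-O(1).
\end{equation}
The cycle $\partial\Delta$ is non-zero in $H_1(\R^2\setminus\{\y\})$, and hence in every sublevel set that contains $\partial\Delta$ but not $\y$. So for large $d$, $\Dgm(\nu)$ has an interval $[t_0,t_1)$ in $H_1$ with $t_0$ at most the right-hand side of~\eqref{EQ:birth}, and $t_1$ at least that of~\eqref{EQ:death}. As $2\omega(a)>1$ and $\theta_1\omega(2)<\theta'\omega(a)$, we have $t_1\ge d$ and $t_0\le\theta't_1$ for all large $d$.
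\end{proof}

\end{document}
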